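# A SHORT PROOF OF EXACT DUAL REPRESENTATION FOR PROXIMAL POLICY LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an outcome confounding bridge is not unique, a treatment policy can be chosen by minimizing its worst regret over all admissible bridges. Anonymous (2026) shows that a dual program of finite radius represents this objective exactly and that its sample version has root-n excess regret. The original proof verifies an explicit dual vector and bounds three empirical processes separately. In this paper, we give a simpler proof with the same assumptions and constants. The first-order condition at a dual minimizer is a single vector equation. Its inner product with a bridge gives exactness, and its squared norm gives the radius, so the minimizer is never computed. The root-n rate then follows from the variance of a sample mean, without Rademacher complexities or exponential inequalities. The argument also shows that the same radius is exact for the moment-residual criterion at every positive tolerance.

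## 1 INTRODUCTION

Proximal causal inference expresses policy values through a bridge function that solves an observed conditional moment equation (Miao et al., 2018). Different solutions of this equation can favor different policies. Anonymous (2026), henceforth A26, therefore minimizes worst-case regret over all solutions in a ball, and computes this criterion through a dual whose coefficients have norm at most $\Lambda$.

The main theorem of A26, its Theorem 3, gives a radius $\Lambda_0$ at which this restriction costs nothing. A finite-sample bound, its Theorem 2, then yields the root-n rate of its Corollary 8. The radius is obtained by writing down a dual vector and checking its residual, norm, and value. This raises the question we study: *Can the same radius and rate be obtained from optimality alone, without solving the dual?*

Our **contributions** are as follows. **(i)** We prove the representation theorem, including its positive-tolerance statements, from one first-order condition. **(ii)** We derive the root-n rate from second moments. We also recover the full finite-sample bound with two applications of the bounded-differences inequality in place of seven. **(iii)** We extend exact representation to the moment-residual criterion at all tolerances. Our proofs assume no result of A26.

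## 2 RELATED WORK

**Nonunique bridges and penalized programs.** Zhang et al. (2023) study proximal inference without bridge uniqueness. The regret criterion, the learner, Theorems 1 and 2 below, and the rate in Corollary 3 are due to A26, which contains the only earlier proof we know. Our routine steps appear there as well: weak duality, the perturbation of the dual objective, and the treatment of the Gram matrix. For estimated linear programs, Voronin (2025) replaces constraints by penalties that become exact when large enough, and Ben-Michael (2025) studies policy learning.

**Ball sections and multiplier bounds.** The range of a linear functional over an affine section of a ball is given by the classical hypercircle inequality (Golomb & Weinberger, 1959). A strictly feasible point is a standard means of bounding dual solutions (Bertsekas, 1999; Nedić & Ozdaglar, 2009). The direct level-set bound of this kind does not reach $\Lambda_0$ (Appendix B.2). Our norm estimate instead uses the familiar fact that an oblique projection has norm equal to the reciprocal sine of an angle (Szyld, 2006).

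**Uniform deviations.** Symmetrization and empirical Rademacher penalties are standard, as is concentrating a deviation together with its penalty (Koltchinskii, 2001; Bartlett et al., 2002). We use these devices only for the high-probability bound over a general policy class.

## 3 PROBLEM SETUP

### 3.1 Observed data and bridges

We work in the finite-feature setting of A26. The data are $n$ independent copies of $O=(Y,A,Z,W,X)$, with outcome $Y$, binary treatment $A$, proxies $Z,W$, and covariates $X$. Put $\mathsf S=(A,Z,X)$. Fix finite-dimensional bridge features $\phi_0(W,X),\phi_1(W,X)$ of norm at most $\kappa$, and test features $\psi(\mathsf S)\in\mathbb R^q$ of norm at most one. Define

$$\xi=((1-A)\phi_0^\top,\,A\phi_1^\top)^\top,\qquad \chi=(-\phi_0^\top,\,\phi_1^\top)^\top,$$

so that $\|\xi\|\le\kappa$ and $\|\chi\|\le\sqrt2\kappa$. We identify a bridge $h_\theta$ with its coefficient vector $\theta$. Let $Th_\theta=\mathbb E[\xi^\top\theta\mid\mathsf S]$ and $m=\mathbb E[Y\mid\mathsf S]\in L_2$. The bridge set at tolerance $\rho\ge0$ is

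$$\mathcal C_\rho=\{\theta:\|\theta\|\le B,\ \|Th_\theta-m\|_{L_2}\le\rho\}.$$

We assume $\mathcal C_0\ne\varnothing$. This is the only consequence of the causal assumptions of A26 that we need.

### 3.2 Policy comparisons and regret

Let $\Pi$ be a fixed nonempty class of measurable policies $\pi(X)\in[0,1]$. For $\delta\in\Pi-\Pi$, put $r_\delta=\mathbb E[\delta(X)\chi]$. Under the bridge $\theta$, switching from $\pi$ to $\pi'$ gains $r_{\pi'-\pi}^\top\theta$. Define

$$U_\rho(r)=\sup_{\theta\in\mathcal C_\rho}r^\top\theta,\qquad R_\rho(\pi)=\sup_{\pi'\in\Pi}U_\rho(r_{\pi'-\pi}),\qquad R_\rho^*=\inf_{\pi\in\Pi}R_\rho(\pi).$$

## 4 METHOD

We recall the learner of A26. With $M=\mathbb E[\xi\psi^\top]$, $v=\mathbb E[\psi Y]$, and $\Gamma=\mathbb E[\psi\psi^\top]\preceq I$, its population criterion is

$$S(r)=\inf_{\|\beta\|\le\Lambda}\Big\{\beta^\top v+\rho\sqrt{\beta^\top\Gamma\beta}+B\|r-M\beta\|\Big\},\qquad D(\pi)=\sup_{\pi'\in\Pi}S(r_{\pi'-\pi}).\tag{1}$$

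Replacing $M,v,\Gamma,r_\delta$ by sample means gives $\widehat D$. The learner returns a sample-measurable $\widehat\pi\in\Pi$ with

$$\widehat D(\widehat\pi)\le\inf_{\pi\in\Pi}\widehat D(\pi)+e_{\rm opt}.\tag{2}$$

The representation error and the cost of tolerance are, respectively,

$$c=\inf_{\pi\in\Pi}D(\pi)-R_\rho^*,\qquad b_\rho=\sup_{\delta\in\Pi-\Pi}\{U_\rho(r_\delta)-U_0(r_\delta)\}.$$

## 5 THEORETICAL ANALYSIS

We first state the sampling bound and then the representation theorem. Neither the representation theorem nor the root-n rate depends on the sampling bound.

### 5.1 Finite-sample excess regret

Assume $|Y|\le M_Y$. As in A26, assume that the classes indexed by $\Pi$ are measurable and separable, so that the suprema below are random variables. For a finite signed measure $\mu$, write $\mu(g)=\int g\,d\mu$ and define the seminorm

$$\|\mu\|_*=\Lambda\|\mu(\psi Y)\|+B\Lambda\|\mu(\xi\psi^\top)\|_{\rm op}+B\sup_{\delta\in\Pi-\Pi}\|\mu(\delta\chi)\|.\tag{3}$$

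A point mass has seminorm at most $L=\Lambda M_Y+B\Lambda\kappa+\sqrt2B\kappa$. Let $P_n$ be the empirical measure, and let $P_n^\sigma$ put mass $\sigma_i/n$ at $O_i$, with independent uniform signs $\sigma_i$. Set $\widehat{\mathfrak R}=\mathbb E_\sigma\|P_n^\sigma\|_*$. For positive $\alpha_m,\alpha_\Gamma$ with sum $\alpha<1$, define

$$E_n=2\widehat{\mathfrak R}+6L\sqrt{\frac{\log(6/\alpha_m)}{2n}}+\rho\Lambda\left\{\frac{1+\sqrt{2\log(1/\alpha_\Gamma)}}{\sqrt n}\right\}^{1/2}.$$

The three summands of $\widehat{\mathfrak R}$ are the three weighted complexities in Equation (22) of A26. Thus $E_n$ is exactly the quantity used there.

**Theorem 1** (Uniform estimation; Theorem 2 of A26)**.** *We have $c\ge0$. With probability at least $1-\alpha$, $\sup_{\pi\in\Pi}|\widehat D(\pi)-D(\pi)|\le E_n$, and every $\widehat\pi$ satisfying (2) obeys*

$$R_\rho(\widehat\pi)-R_\rho^*\le c+2E_n+e_{\rm opt}.$$

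The proof is in Appendix A.2.

### 5.2 Exact representation from a first-order condition

**Theorem 2** (Main theorem; Theorem 3 of A26)**.** *Suppose that $M^\top\theta=v$ is equivalent to $Th_\theta=m$. Let $M\neq0$ have smallest nonzero singular value $s_*$. Suppose that the minimum-norm solution $\theta_{\min}$ of $M^\top\theta=v$ has norm $b<B$. Put*

$$a=\sqrt{B^2-b^2},\qquad N=\ker M^\top,\qquad K_\Pi=\sup_{\delta\in\Pi-\Pi}\|r_\delta\|,\qquad\Lambda_0=\frac{BK_\Pi}{s_*a},$$

*and let $P_N$ be the orthogonal projection onto $N$. If $\Lambda\ge\Lambda_0$, then at $\rho=0$, for every $\delta\in\Pi-\Pi$,*

$$S(r_\delta)=U_0(r_\delta)=r_\delta^\top\theta_{\min}+a\|P_Nr_\delta\|,\qquad D=R_0,\qquad c=0.\tag{4}$$

*At every $\rho\ge0$, for every $\pi\in\Pi$,*

$$R_\rho(\pi)\le D(\pi)\le R_0(\pi)+\rho\Lambda_0,\qquad c\le\rho\Lambda_0,\qquad b_\rho\le\rho\Lambda_0.\tag{5}$$

The proof is in Appendix A.3. It drops the radius constraint and minimizes the zero-tolerance dual over $u=M\beta$. The first-order condition reads

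$$r=u+k\theta,\qquad\theta\in\mathcal C_0,\quad k\ge0.$$

Multiplying by $\theta^\top$ shows that the dual value is attained by an exact bridge. Squaring shows that $\|u\|\le B\|r\|/a$. Geometrically, an exact bridge on the sphere meets the range of $M$ at an angle of sine $a/B$, which limits how much of $u$ the term $k\theta$ can cancel.

This replaces the splitting of $r$, the pseudoinverse formula, and the three verifications in A26. It also applies when no formula for the minimizer is at hand (Appendix B.1).

**Corollary 3** (Root-n excess regret)**.** *Under the conditions of Theorem 2, let $\rho=0$, $\Lambda\ge\Lambda_0$, $\Pi=\operatorname{conv}\{p_1,\dots,p_J\}$, and $\mathbb EY^2\le M_Y^2$. Every $\widehat\pi$ satisfying (2) obeys*

$$\mathbb E\big(R_0(\widehat\pi)-R_0^*-e_{\rm opt}\big)_+\le\frac{2(\Lambda M_Y+B\Lambda\kappa+2B\kappa\sqrt J)}{\sqrt n}.$$

*In particular, for a fixed distribution, features, hull, and radii, $e_{\rm opt}=O_P(n^{-1/2})$ implies $R_0(\widehat\pi)-R_0^*=O_P(n^{-1/2})$.*

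The proof is in Appendix A.4. The last assertion is Corollary 8 of A26, with boundedness of $Y$ relaxed to a second moment.

## 6 CONCLUSION

One first-order condition gives both the exactness of the bridge dual and its sufficient radius. Once the radius is fixed, the zero-tolerance criterion over a finite hull is a Lipschitz function of three sample means, and the root-n rate follows.

**Limitations and future work.** The original proof of the representation theorem is itself elementary, and it supplies a formula for the dual vector that ours does not. Our gain in that step is to avoid finding and checking this vector. The larger reduction in length is in the sampling analysis. At positive tolerance we prove exactness only for the moment-residual criterion, and we do not improve (5) for the conditional residual.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

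## A PROOFS

We record two deterministic inequalities and then prove the three results in order.

### A.1 Two deterministic inequalities

**Weak duality.** For all $\theta,\beta,r$,

$$r^\top\theta=\beta^\top v+\beta^\top(M^\top\theta-v)+\theta^\top(r-M\beta).\tag{6}$$

The middle term equals $\mathbb E[(\beta^\top\psi)(Th_\theta-m)]$. For $\theta\in\mathcal C_\rho$, Cauchy–Schwarz bounds the last two terms by $\rho\sqrt{\beta^\top\Gamma\beta}$ and $B\|r-M\beta\|$. Hence

$$U_0\le U_\rho\le S,\qquad R_\rho\le D,\qquad c\ge0.\tag{7}$$

**Perturbation.** Put $\eta_n=\|P_n-P\|_*+\rho\Lambda\|\widehat\Gamma-\Gamma\|_F^{1/2}$. Apply the triangle inequality and $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$ to the expression in braces in (1). Passing to sample means changes it by at most $\eta_n$, for every $\|\beta\|\le\Lambda$ and every $r=r_\delta$. Infima and suprema preserve this bound, so (2) and (7) give

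$$\sup_\pi|\widehat D(\pi)-D(\pi)|\le\eta_n,\qquad R_\rho(\widehat\pi)\le D(\widehat\pi)\le R_\rho^*+c+2\eta_n+e_{\rm opt}.\tag{8}$$

### A.2 Proof of Theorem 1

We use the bounded-differences inequality (McDiarmid, 1989). If changing any one of $n$ independent observations changes a statistic $H$ by at most $\ell/n$, then for $\gamma\in(0,1)$, with probability at least $1-\gamma$,

$$H\le\mathbb EH+\ell\sqrt{\log(1/\gamma)/(2n)}.$$

First take $H=\|P_n-P\|_*-2\widehat{\mathfrak R}$, for which $\ell=2L+4L=6L$. Let $Q_n$ be the empirical measure of an independent second sample. Jensen's inequality and random swapping of paired observations give

$$\mathbb E\|P_n-P\|_*\le\mathbb E\|P_n-Q_n\|_*=\mathbb E\|P_n^\sigma-Q_n^\sigma\|_*\le2\,\mathbb E\widehat{\mathfrak R},$$

so $\mathbb EH\le0$. Next take $H=\|\widehat\Gamma-\Gamma\|_F$. Since $\|\psi\psi^\top\|_F\le1$, we have $\ell=2$ and $\mathbb EH\le(\mathbb EH^2)^{1/2}\le n^{-1/2}$.

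Use $\gamma=\alpha_m$ and $\gamma=\alpha_\Gamma$, respectively. Then $\eta_n\le E_n$ with probability at least $1-\alpha$, and (7) and (8) finish the proof. □

### A.3 Proof of Theorem 2

Fix $r=r_\delta$. Since $v=M^\top\theta_{\min}$, the objective in (1) without its $\rho$ term is $G(M\beta)$, where

$$G(u)=\theta_{\min}^\top u+B\|r-u\|.$$

**1. The first-order condition.** Because $b<B$, $G(u)\to\infty$ as $\|u\|\to\infty$. So $G$ has a minimizer $u$ on $\operatorname{range}(M)=N^\perp$. Put $k=\|r-u\|/B$.

If $k>0$, let $\theta=(r-u)/k$, which has norm $B$. The gradient $\nabla G(u)=\theta_{\min}-\theta$ must be orthogonal to $N^\perp$. If $k=0$, let $\theta=\theta_{\min}$. In both cases $\theta-\theta_{\min}\in N$ and $\|\theta\|\le B$, so

$$r=u+k\theta,\qquad\theta\in\mathcal C_0,\qquad\theta^\top u=\theta_{\min}^\top u.\tag{9}$$

**2. Value and radius.** Multiplying $r=u+k\theta$ by $\theta^\top$ gives

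$$U_0(r)\ge r^\top\theta=\theta_{\min}^\top u+kB^2=G(u).\tag{10}$$

Squaring it, and using $\theta^\top u\ge-b\|u\|$, gives

$$\|r\|^2\ge\|u\|^2-2kb\|u\|+k^2B^2=\frac{a^2}{B^2}\|u\|^2+\Big(kB-\frac bB\|u\|\Big)^2.\tag{11}$$

Hence the shortest $\beta$ with $M\beta=u$ satisfies $\|\beta\|\le\|u\|/s_*\le B\|r\|/(s_*a)\le\Lambda_0$.

**3. Conclusion.** Insert this $\beta$ in (1). By (7), (10), and $\Gamma\preceq I$,

$$U_0(r)\le U_\rho(r)\le S(r)\le U_0(r)+\rho\Lambda_0.$$

This bounds $b_\rho$. Taking the supremum over comparators gives $R_0\le R_\rho\le D\le R_0+\rho\Lambda_0$, and taking the infimum over policies gives $0\le c\le\rho\Lambda_0$. This proves (5) and, at $\rho=0$, all of (4) except the closed form.

Finally, $\theta_{\min}\perp N$, so $\mathcal C_0=\theta_{\min}+\{z\in N:\|z\|\le a\}$. The maximum of $r^\top\theta$ over this set is $r^\top\theta_{\min}+a\|P_Nr\|$. □

### A.4 Proof of Corollary 3

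For a square-integrable vector- or matrix-valued $g$, independence gives

$$\mathbb E\|(P_n-P)g\|_F\le(\mathbb E\|g\|_F^2/n)^{1/2}.$$

Let $p=(p_1,\dots,p_J)^\top$. Each $\delta\in\Pi-\Pi$ equals $p^\top(w'-w)$ for probability vectors $w,w'$, and $\|w'-w\|\le\sqrt2$. Thus the supremum in (3) is at most $\sqrt2\|\mu(\chi p^\top)\|_F$. Apply the displayed bound to $\psi Y$, $\xi\psi^\top$, and $\chi p^\top$, noting that $\|\chi p^\top\|_F\le\sqrt{2J}\kappa$. This gives

$$\mathbb E\eta_n\le(\Lambda M_Y+B\Lambda\kappa+2B\kappa\sqrt J)/\sqrt n.$$

Theorem 2 gives $c=0$, so (8) proves the expectation bound. Markov's inequality gives the rate. □

## B FURTHER CONSEQUENCES OF THE ARGUMENT

This appendix is not needed for the proofs above.

### B.1 Exactness for the moment residual

Let $S_{\rm E}$ be defined by (1) with $\rho\|\beta\|$ in place of $\rho\sqrt{\beta^\top\Gamma\beta}$, and put

$$U_\rho^{\rm mom}(r)=\max\{r^\top\theta:\|\theta\|\le B,\ \|M^\top\theta-v\|\le\rho\}.$$

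Equation (21) of A26 carries $S_{\rm E}-U_\rho^{\rm mom}$ as an error due to the finite radius. This error vanishes at radius $\Lambda_0$.

**Proposition 4** (Exactness at every tolerance)**.** *Under the conditions of Theorem 2, if $\Lambda\ge\Lambda_0$, then $S_{\rm E}(r_\delta)=U_\rho^{\rm mom}(r_\delta)$ for all $\rho\ge0$ and $\delta\in\Pi-\Pi$.*

*Proof.* Fix $r=r_\delta$. Identity (6) gives $U_\rho^{\rm mom}\le S_{\rm E}$. Let $F(\beta)=G(M\beta)+\rho\|\beta\|$. Projecting $\beta$ onto $(\ker M)^\perp$ does not increase $F$, and $F$ is coercive on that subspace. So $F$ has a global minimizer $\beta\in(\ker M)^\perp$. Put $u=M\beta$ and $k=\|r-u\|/B$.

For finite convex functions, subdifferentials add and obey the chain rule under affine maps (Rockafellar, 1970, Theorems 23.8 and 23.9). Thus $0\in\partial F(\beta)$ supplies $\theta$ and $z$ with

$$M^\top\theta-v=z,\quad\|z\|\le\rho,\quad z^\top\beta=\rho\|\beta\|,\quad\|\theta\|\le B,\quad\theta^\top(r-u)=B\|r-u\|.$$

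The last two conditions give $r=u+k\theta$. The first and third give $\theta^\top u=\theta_{\min}^\top u+\rho\|\beta\|$. Therefore $F(\beta)=r^\top\theta\le U_\rho^{\rm mom}(r)$. Also $\theta^\top u\ge-b\|u\|$, so (11) holds and $\|\beta\|\le\Lambda_0$. Hence $S_{\rm E}(r)\le F(\beta)$. □

### B.2 Sharpness of the norm estimate

Take $0<b<B$, $M=(s_*,0)^\top$, $\theta_{\min}=(b,0)^\top$, and $r=(-a,b)^\top$. The first-order condition (9) holds with $u=(-B^2/a,0)^\top$, $k=b/a$, and $\theta=(b,a)^\top$. Since $r\notin\operatorname{range}(M)$, $G$ is strictly convex on this range, and $u$ is its only minimizer there. Its norm is exactly $B\|r\|/a$, so the factor $B/a$ cannot be reduced.

By comparison, the level-set estimate $(B-b)\|u\|-B\|r\|\le G(u)\le G(0)$ gives only $\|u\|\le2B\|r\|/(B-b)$. This exceeds the sharp bound by the factor $2a/(B-b)$, which is unbounded as $b\uparrow B$.
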